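# Polynomial Attention Is Ordered by Divisibility of the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial attention replaces the exponential in softmax attention by a power of the score. Song, Xu and Yin built two datasets that a high degree separates and a low degree does not, with the weights fixed in advance. We ask which degrees can replace a given degree when the weights and token embeddings may be chosen freely.

The answer is decided by divisibility. Let $\beta,\gamma\ge2$, and take $n$ tokens in dimension $d>2+4\beta/\gamma$. If $\beta/\gamma$ is an integer, one head of degree $\gamma$ and dimension $d^{\beta/\gamma}$ reproduces the degree-$\beta$ head. Otherwise, every degree-$\gamma$ layer that approximates it within $1/5$ needs $n^{\Omega(1)}$ heads or head dimension $n^{\Omega(d)}$, and dimension $n^{O(d)}$ suffices. The lower bound is unconditional. It allows arbitrary embeddings, unbounded weights, exact arithmetic and mixtures of degrees. In particular, raising the degree loses expressive power: degree $4$ cannot efficiently replace degree $2$, already for $d=5$.

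## 1 Introduction

Softmax attention takes time quadratic in the context length, which makes long contexts expensive for language models. One remedy replaces the exponential by an even power, whose finite feature expansion permits evaluation in linear time [KMZ23, GBZB25]. The designer must then choose the degree. We study this choice for one row of the attention output.

**Definition 1.1 (Degree-$\beta$ attention).** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. An input $X$ consists of a query $x\in\mathbb S$ and $n$ tokens $z_j=(y_j,v_j)\in\mathbb S\times\{0,1\}$. For real $\beta\ge2$, let
$$\mathsf{Att}_\beta(X):=\frac{\sum_{j=1}^n|\langle x,y_j\rangle|^\beta\,v_j}{\sum_{j=1}^n|\langle x,y_j\rangle|^\beta}.$$
We call $X$ *regular* if the denominator is at least $1$.

The absolute values change nothing when $\beta$ is even or the scores are nonnegative.

Song, Xu and Yin [SXY23] showed that a degree of order $\log n$ detects one large feature that a low degree misses, and took this as a reason to prefer high degrees. Their comparison keeps the weights fixed. A trained model can adapt its weights and embeddings to its degree, so we compare against the following class.

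**Definition 1.2 (Polynomial attention layer).** A *head* of degree $\gamma\ge2$ and dimension $r$ has a query map $\varphi:\mathbb S\to\mathbb R^r$, a Borel key map $\psi:\mathbb S\times\{0,1\}\to\mathbb R^r$, a self-weight $\sigma(x)\ge0$, and real values $w(x)$ and $w(x,z)$. With $K(x,z):=|\langle\varphi(x),\psi(z)\rangle|^\gamma$, it outputs
$$\frac{\sigma(x)w(x)+\sum_jK(x,z_j)\,w(x,z_j)}{\sigma(x)+\sum_jK(x,z_j)},$$
or $0$ if the denominator vanishes. A *layer* $F$ is the sum of $H$ heads of dimension at most $r$ and an arbitrary function of $x$. The heads may have different degrees, and all maps may depend on $n$.

This covers multi-head polynomial self-attention with a residual connection, applied after any tokenwise network. Our question is:

*For which $\gamma$ can a small layer of degree $\gamma$ do the work of $\mathsf{Att}_\beta$?*

### 1.1 Main Result

**Theorem 1.3 (Informal version of Lemmas 4.1 and 4.2 and Corollary 6.2).** Fix $\beta,\gamma\ge2$, let $d>2+4\beta/\gamma$, and let $n$ be large.

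- If $\beta/\gamma$ is an integer, one head of degree $\gamma$ and dimension $d^{\beta/\gamma}$ computes $\mathsf{Att}_\beta$ exactly.
- Otherwise, there are datasets $\mathcal D_0,\mathcal D_1$ whose labels $\mathsf{Att}_\beta$ computes within $1/11$, while every degree-$\gamma$ layer computing them within $1/3$ has $H\ge n^{\Omega(1)}$ or $r\ge n^{\Omega(d)}$.

Thus degree $2$ replaces both degree $4$ and degree $6$, but for $d\ge9$ neither of those efficiently replaces degree $2$ or the other.

The bound has the right form. One head of dimension $n^{O(d)}$ always suffices. For even $\beta$, so do $O(n)$ heads of dimension $d^\beta+1$.

Some condition on $d$ is necessary. If $\gamma>4\beta$, the theorem applies to every $d\ge3$. For $d=2$, any degree approximates any other in a dimension independent of $n$.

The lower bound also reaches the degrees $\Theta(\log n)$ favored in [SXY23]. For $d=\lceil\log n\rceil$, such layers need size $Hr\ge n^{\Omega(1)}$ to replace one quadratic head (Corollary 6.3).

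The proof uses inputs with a few large scores, a group of informative scores equal to a small $\delta$, and many much smaller scores. To attend to the middle group, the attention weight must scale like $\delta^\beta$. We show that a low-dimensional score, averaged over the keys at a given angle from a suitable query, is dominated by the two neighboring integer powers of $\delta$. Its $\gamma$-th power can therefore scale correctly only if $\beta$ is a multiple of $\gamma$.

**Scope.** We treat one layer without positional encodings. The range $3\le d\le2+4\beta/\gamma$ remains open. A margin requirement is unavoidable, since a uniform head with values $|\langle x,y\rangle|^\beta(2v-1)$ already has the correct sign on our datasets.

**Roadmap.** Section 2 discusses earlier work. Section 3 gives the tools and defines the datasets. Section 4 proves the upper bounds. Section 5 proves an inequality for spherical averages, and Section 6 derives the lower bounds from it.

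## 2 Related Work

**Polynomial attention.** Kacham, Mirrokni and Zhong [KMZ23] and Gelada et al. [GBZB25] evaluate polynomial attention through tensor powers. This standard identity gives the positive half of Theorem 1.3. Comparing degrees on a pair of designed datasets is the approach of [SXY23].

**Lower bounds for attention.** The closest lower bound is due to Opazo [Opa26]. For each fixed $H$, he shows that $H$ nonnegative kernel heads need exponential feature rank for a minimum inner product task on $H+2$ tokens, which softmax solves. A bound on kernel rank cannot show that degree $4$ fails to replace degree $2$, because the quadratic kernel itself has rank at most $d^2$. Our bound gives that separation and permits polynomially many heads, although it needs long contexts. The device of placing one unfavorable key per head in the input appears in [Opa26], and clearing the denominators of the heads appears there and in Hsu and Xu [HX26]. Amsel, Yehudai and Bruna [AYB24] use spherical harmonics to trade heads against the rank of linear query and key maps.

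**Powers of inner products.** Even exponents are known to be special for sketching $\|Ax\|_p^p$ to high accuracy [LWW21], and for the conditional complexity of low-rank approximation of entrywise powers [SSWZ23]. These results do not separate two even degrees.

**Spherical averages and embeddings.** The regularity of spherical averaging operators was exploited by Lafforgue [Laf08] and, at higher order, by Parcet, Ricard and de la Salle [PRS22]. Lemma 5.1 is an estimate of that kind, which we prove with explicit dependence on $d$. Splitting a symmetrized low-rank function into a polynomial and a small remainder follows Razborov [Raz03]. Our last step uses Markov's inequality as in Nisan and Szegedy [NS94]. The construction for $d=2$ rests on the snowflake embedding of Gottlieb and Krauthgamer [GK11].

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $a=(d-2)/2$ and $I=[0,1/4]$. The supremum norm on $I$ is $\|\cdot\|_I$. The sphere carries its uniform probability measure. For a bounded Borel function $f$, let $T_tf(x)$ be its average over $\{y\in\mathbb S:\langle x,y\rangle=t\}$.

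The *attention distribution* of a head is obtained by normalizing its weights. It is a measure on $\mathbb S\times\{0,1\}$ together with one extra point for the self-weight. We take it to be zero when all weights vanish.

### 3.1 Analytic Tools

**Fact 3.1 (Markov).** On an interval of length $\ell$, a real polynomial of degree at most $k$ satisfies $\sup|p'|\le(2k^2/\ell)\sup|p|$.

**Fact 3.2 (Auerbach).** Every finite-dimensional normed space has a basis of unit vectors $e_l$ such that $|c_l|\le\|\sum_ic_ie_i\|$ for every $l$ and all coefficients $c_i$.

**Fact 3.3 (Funk–Hecke and Laplace formulas; [AH12, Chapter 2]).** Let $d\ge3$. The operator $T_t$ is a contraction on $L^2(\mathbb S)$. It multiplies spherical harmonics of degree $j$ by
$$P_j(t)=\mathbb E\big[(t+\mathrm i\,\xi\sqrt{1-t^2})^j\big],$$
where $\xi$ is the first coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The polynomial $P_j$ has degree $j$ and the parity of $j$.

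**Fact 3.4 ([GK11, Theorem 1.2]).** Let $\alpha\in(0,1)$ and $\eta\in(0,1/4)$. A circle in Euclidean space has a map $\Phi$ into $\mathbb R^D$, with $D=D(\alpha,\eta)$, such that
$$\|p-q\|^\alpha\le\|\Phi(p)-\Phi(q)\|\le(1+\eta)\|p-q\|^\alpha$$
for all its points $p,q$.

The cited theorem treats finite sets of bounded doubling dimension. It passes to the circle by a diagonal argument on a countable dense subset, followed by continuous extension.

### 3.2 Definitions of Functions

**Definition 3.5.** For $s\in I$, let $A_s:=\frac12(T_{\sqrt s}+T_{-\sqrt s})$ and $q_j(s):=P_{2j}(\sqrt s)$.

By Fact 3.3, $A_s$ annihilates harmonics of odd degree. It multiplies those of degree $2j$ by $q_j(s)$, a polynomial of degree $j$ in $s$.

**Definition 3.6 (Extrapolation error).** Fix an integer $B\ge1$ and $\delta\in(0,1/2]$, and put $s_i=i\delta^4/B$. For an integer $0\le m\le B$ and $g:I\to\mathbb R$, let $g_m$ be the polynomial of degree at most $m$ that agrees with $g$ at $s_0,\dots,s_m$. Define
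$$\mathcal L_mg:=g(\delta^2)-g_m(\delta^2).$$

### 3.3 Definition of the Datasets

**Definition 3.7.** Let $\delta=n^{-1/(3\beta)}$ and $N=\lceil20n^{2/3}\rceil$. For $b\in\{0,1\}$, the dataset $\mathcal D_b$ consists of the inputs whose tokens can be split into three groups:

- at most $n^{1/3}$ *loud* tokens, which are unrestricted;
- at least $N$ *signal* tokens, with $\langle x,y\rangle=\delta$ and $v=b$;
- *quiet* tokens, with $|\langle x,y\rangle|\le\delta^2$ and arbitrary $v$.

A layer $F$ *classifies* the datasets if $|F(X)-b|\le1/3$ for both $b$ and all $X\in\mathcal D_b$.

**Definition 3.8.** For $\Delta\in(0,1]$, a degree $\gamma$ is *$\Delta$-far* if $|\beta-m\gamma|\ge\Delta$ for every integer $m$, and $(d-2)\gamma/4\ge\beta+\Delta$.

## 4 Property of the Datasets and Upper Bounds

This section shows that degree $\beta$ classifies the datasets, and how other degrees can imitate it.

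**Lemma 4.1.** Every $X\in\mathcal D_b$ is regular and satisfies $|\mathsf{Att}_\beta(X)-b|\le1/11$.

*Proof.* The signal tokens have total weight at least $N\delta^\beta\ge20n^{1/3}$. The others have total weight at most $n^{1/3}+n\delta^{2\beta}=2n^{1/3}$. ∎

Hence any layer within $1/5$ of $\mathsf{Att}_\beta$ on regular inputs classifies the datasets.

**Lemma 4.2.** Let $\beta,\gamma\ge2$ and $\epsilon\in(0,1)$. Below, "suffices" means approximating $\mathsf{Att}_\beta$ within $\epsilon$ on all regular inputs.

- **Part 1.** For an integer $j\ge1$, a head of degree $j\gamma$ and dimension $r$ is also a head of degree $\gamma$ and dimension $r^j$.
- **Part 2.** One head of degree $\gamma$ and dimension at most $(6\beta n/\epsilon)^d$ suffices.
- **Part 3.** If $\beta$ is an even integer, a layer of $\lceil n\ln(2/\epsilon)\rceil$ heads of degree $\gamma$ and dimension $d^\beta+1$ suffices.
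- **Part 4.** If $d=2$, one head of degree $\gamma$ and dimension $O_{\beta,\gamma,\epsilon}(1)$ suffices.

**Proof of Part 1.** We have $|\langle\varphi,\psi\rangle|^{j\gamma}=|\langle\varphi^{\otimes j},\psi^{\otimes j}\rangle|^\gamma$.

**Proof of Part 2.** Take a net of $\mathbb S$ with radius $\rho=\epsilon/(2\beta n)$ and at most $(3/\rho)^d$ points. Let $\varphi(x)$ be the indicator vector of a nearest net point, and let $\psi(y,v)_u=|\langle u,y\rangle|^{\beta/\gamma}$ for each net point $u$. Use values $v$ and no self-weight.

The weights differ from those of $\mathsf{Att}_\beta$ by at most $n\beta\rho=\epsilon/2$ in $\ell_1$. On a regular input, the normalized weights then differ by at most $\epsilon$.

**Proof of Part 3.** Put $u_j=\langle x,y_j\rangle^\beta$, $U=\frac1n\sum_ju_j\in[1/n,1]$ and $V=\frac1n\sum_ju_jv_j$. Let $H=\lceil n\ln(2/\epsilon)\rceil$ and $p(U)=\sum_{i=0}^{H-1}(1-U)^i$. Then
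$$|Vp(U)-V/U|\le(1-U)^H\le\epsilon/2 .$$

Give head $h\in[H]$ the weights $(1+\eta u_j)^\gamma$, the values $\rho_hu_jv_j$, the self-weight $hn$ and the self-value $0$. Its output is $\rho_hV_\eta/(h+Z_\eta)$, where
$$Z_\eta=\tfrac1n\textstyle\sum_j(1+\eta u_j)^\gamma,\qquad V_\eta=\tfrac1n\sum_j(1+\eta u_j)^\gamma u_jv_j .$$
Since $\deg p<H$, partial fractions give coefficients $\rho_h$ with
$$\sum_{h}\frac{\rho_h}{h+Z}=p\Big(\frac{Z-1}{\gamma\eta}\Big)\prod_h\frac{h+1}{h+Z}.$$
As $\eta\downarrow0$, we have $V_\eta\to V$ and $(Z_\eta-1)/(\gamma\eta)\to U$ uniformly. So the layer converges uniformly to $Vp(U)$.

**Proof of Part 4.** Choose an integer $j$ with $\alpha:=\beta/(2j\gamma)\in(0,1)$, and apply Fact 3.4 to the circle $\{yy^\top:y\in\mathbb S\}$. If $u$ is a unit vector orthogonal to $x$, then $\|uu^\top-yy^\top\|_F=\sqrt2\,|\langle x,y\rangle|$. Therefore
$$\|\Phi(uu^\top)-\Phi(yy^\top)\|^{2j\gamma}$$
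equals $2^{\beta/2}|\langle x,y\rangle|^\beta$ times a factor in $[1,(1+\eta)^{2j\gamma}]$.

A squared distance in $\mathbb R^D$ is an inner product in dimension $D+2$, so these are the weights of a head of degree $j\gamma$ and dimension $D+2$. Take $\eta$ small and apply Part 1. ∎

## 5 Property of Spherical Averages

This section bounds a nonnegative function at the signal level by its values at the quiet and loud levels. Throughout, $d\ge3$, and $B,\delta$ are as in Definition 3.6.

### 5.1 The Multipliers

**Lemma 5.1.** For integers $j\ge10$ and $i\ge0$, we have $\|q_j^{(i)}\|_I\le e^4(d/j)^a\,i!\,j^{2i}$.

*Proof.* Fix $s\in I$ and put $t=\sqrt s$. By Cauchy's estimate, it is enough to show $|q_j(s')|\le e^4(d/j)^a$ for complex $s'$ with $|s'-s|\le j^{-2}$. One of the square roots $\zeta$ of $s'$ satisfies $|\zeta-t|\le1/j$, and hence $|\zeta|\le0.6$.

Let $\ell(\zeta)=\zeta+\mathrm i\xi\sqrt{1-\zeta^2}$ and $W=1-\xi^2$. On the disc $|\zeta|\le0.6$ we have $|\ell'|\le2$. Also $|\ell(t)|^2=1-(1-t^2)W\le1-3W/4$. It follows that $|\ell(\zeta)|\le1-3W/8+2/j$. The formula in Fact 3.3 extends analytically to this disc, so
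$$|q_j(s')|\le\mathbb E|\ell(\zeta)|^{2j}\le e^4\,\mathbb E\,e^{-3jW/4}.$$

The density of $W$ on $(0,1)$ is proportional to $u^{a-1}(1-u)^{-1/2}$. Its ratio to the density $au^{a-1}$ is increasing, so $W$ stochastically dominates a variable with the latter density. Hence
$$\mathbb E\,e^{-3jW/4}\le\int_0^\infty au^{a-1}e^{-3ju/4}\,du=\Gamma(a+1)\Big(\frac4{3j}\Big)^a\le\Big(\frac dj\Big)^a,$$
where the last step uses $\Gamma(a+1)\le(a+1)^a=(d/2)^a$. ∎

### 5.2 Extrapolation

**Lemma 5.2.** Let $0\le m\le B$ and $g:I\to\mathbb R$.

- **Part 1.** $|g_m(\delta^2)|\le e^{2B}\delta^{-2m}\max_{i\le m}|g(s_i)|$.
- **Part 2.** If $g$ is a polynomial with $\|g^{(i)}\|_I\le M\,i!\,\omega^{2i}$ for $i\in\{m,m+1\}$, then $|\mathcal L_mg|\le2M(\omega\delta)^\lambda$ for every $\lambda\in[2m,2m+2]$.

**Proof of Part 1.** Since $0\le\delta^2-s_i\le\delta^2$, the absolute values of the Lagrange coefficients at $\delta^2$ sum to at most
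$$\sum_{i=0}^m\frac{\delta^{2m}}{(\delta^4/B)^m\,i!\,(m-i)!}=\frac{(2B)^m}{m!}\,\delta^{-2m}\le e^{2B}\delta^{-2m}.$$

**Proof of Part 2.** Newton's remainder formula and the recursion for divided differences give
$$\mathcal L_mg=g[s_0,\dots,s_m,\delta^2]\prod_{i\le m}(\delta^2-s_i)=\big(g[s_0,\dots,s_{m-1},\delta^2]-g[s_0,\dots,s_m]\big)\prod_{i<m}(\delta^2-s_i).$$
A divided difference of order $i$ has absolute value at most $\|g^{(i)}\|_I/i!$. The two expressions are therefore bounded by $M(\omega\delta)^{2m+2}$ and $2M(\omega\delta)^{2m}$. Use the first when $\omega\delta\le1$ and the second otherwise. ∎

### 5.3 The Three-Level Inequality

The next lemma assumes no continuity, and its constant does not depend on the dimension of the function space.

**Lemma 5.3.** Suppose that

- $k\ge10$ is an integer;
- $E$ is a linear space of bounded Borel functions on $\mathbb S$ with $\dim E\le(k/d)^a$.

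Let $\mathcal M$ be the set of integers $0\le m\le\min\{B,a/2\}$, and put $\lambda_m=\min\{2m+2,a\}$. Then there is $x\in\mathbb S$ such that, for every nonnegative $f\in E$ and every $m\in\mathcal M$,
$$T_\delta f(x)\le C\Big(\delta^{-2m}\sup_{|\langle x,y\rangle|\le\delta^2}f(y)+(k^5\delta)^{\lambda_m}\sup_{y\in\mathbb S}f(y)\Big).$$
Here $C\ge1$ depends only on $B$.

*Proof.* **Step 1: choosing $x$.** Take an Auerbach basis $(e_l)$ of $E$ for the supremum norm. Let $\tilde e_l$ be $e_l$ minus its orthogonal projection onto the harmonics of degree less than $2k$. Then $\|\tilde e_l\|_2\le1$. Define
$$U(x)=\sum_l\int_I|A_s\tilde e_l(x)|\,ds,\qquad V_m(x)=\sum_l\big|\mathcal L_m[s\mapsto A_s\tilde e_l(x)]\big|.$$

For $j\ge k$, Lemma 5.1 gives $\|q_j\|_I\le e^4(d/k)^a$. For $m\in\mathcal M$ we also have
$$|\mathcal L_mq_j|\le2e^4(d/j)^a(j\delta)^{\lambda_m}\le2e^4(d/k)^a(k\delta)^{\lambda_m}.$$
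Here the first step uses Lemma 5.1 and Part 2 of Lemma 5.2, and the second uses $\lambda_m\le a$.

These bounds control the $L^2$ norms of the operators applied to $\tilde e_l$. Since $\dim E\le(k/d)^a$, a uniformly random $x$ satisfies $\mathbb E\,U\le e^4$ and $\mathbb E\,V_m\le2e^4(k\delta)^{\lambda_m}$. So we can fix $x$ with
$$U(x)+\sum_{m\in\mathcal M}\frac{V_m(x)}{(k\delta)^{\lambda_m}}\le C_1:=e^4(2B+3).$$

**Step 2: splitting the averages.** Let $f=\sum_lc_le_l$ be nonnegative and, without loss of generality, let $\sup f=1$. Then $|c_l|\le1$. Write
$$g(s):=A_sf(x)=p(s)+e(s),\qquad e(s):=\sum_lc_lA_s\tilde e_l(x).$$
Here $0\le g\le1$, and $p$ is a polynomial of degree less than $k$. By Step 1, $\int_I|e|\le C_1$ and $|\mathcal L_me|\le C_1(k\delta)^{\lambda_m}$. In particular, $\int_I|p|\le2C_1$.

**Step 3: bounding the polynomial.** Fact 3.1 gives $\|p'\|_I\le8k^2\|p\|_I$. So $|p|\ge\|p\|_I/2$ on a subinterval of length $1/(16k^2)$, which implies $\|p\|_I\le64C_1k^2$.

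Iterating Fact 3.1 gives $\|p^{(i)}\|_I\le(3k)^{2i}\|p\|_I$. By Part 2 of Lemma 5.2,
$$|\mathcal L_mg|\le128C_1k^2(3k\delta)^{\lambda_m}+C_1(k\delta)^{\lambda_m}\le129\cdot3^{2B+2}C_1\,(k^5\delta)^{\lambda_m},$$
where the last step uses $1/2\le\lambda_m\le2B+2$.

**Step 4: conclusion.** Since $f\ge0$, Part 1 of Lemma 5.2 gives
$$T_\delta f(x)\le2g(\delta^2)\le2e^{2B}\delta^{-2m}\max_{i\le m}g(s_i)+2|\mathcal L_mg|.$$
Each $g(s_i)$ averages $f$ over points with $|\langle x,y\rangle|=\sqrt{s_i}\le\delta^2$, and the lemma follows. ∎

## 6 Binary Classification

Section 6.1 states the lower bound and its consequences. Section 6.2 builds an input on which no head can attend to the signal. Section 6.3 completes the proof.

### 6.1 Main Result

**Theorem 6.1.** Fix $\beta\ge2$ and $\Delta\in(0,1]$. There are $c>0$ and $n_0$, depending only on $\beta$ and $\Delta$, with the following property. Suppose that

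- $n\ge n_0$ and $3\le d\le n^c$;
- $F$ is a layer of $H$ heads, whose degrees are all $\Delta$-far and at most $\bar\gamma$;
- $(2H)^{\bar\gamma}\le n^c$ and $r\le n^{cd}$.

Then:

- **Part 1.** There are inputs in $\mathcal D_0$ and $\mathcal D_1$, with the same query, on which each head's attention distributions differ by at most $n^{-c}$ in total variation.
- **Part 2.** $F$ does not classify the datasets.

Part 2 places no bound on the values. Part 1 covers nonlinear read-outs, such as the ReLU network of [SXY23]. If the values are vectors of norm at most $M$ and a $\Lambda$-Lipschitz function is applied to the layer, the two outputs differ by at most $2HM\Lambda n^{-c}\le M\Lambda n^{-c/2}$.

**Corollary 6.2 (Fixed degrees).** Fix $\beta\ge2$ and a finite set $G\subset[2,\infty)$ such that $\beta/\gamma\notin\mathbb Z$ for all $\gamma\in G$. There is $c'>0$ such that, for large $n$ and $2+4\beta/\min G<d\le n^{c'}$, every layer with degrees in $G$ that classifies the datasets has $H\ge n^{c'}$ or $r\ge n^{c'd}$.

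*Proof.* For the least allowed $d$, some $\Delta$ makes every degree in $G$ $\Delta$-far. The same $\Delta$ works for larger $d$. Apply Theorem 6.1 with $\bar\gamma=\max G$, and take $c'=c/(2\bar\gamma)$. ∎

**Corollary 6.3 (Growing degrees).** Fix $\beta\ge2$, and take $c,n_0$ from Theorem 6.1 with $\Delta=1$. Let $n\ge n_0$ and $5\le d\le n^c$. Suppose a layer with degrees in $[2\beta,\bar\gamma]$ classifies the datasets, where $\bar\gamma$ may depend on $n$. Then:

- **Part 1.** $2H>n^{c/(4\beta)}$ or $r>n^{cd/\bar\gamma}$.
- **Part 2.** $\max\{2H,r\}>n^{c/(4\beta\sqrt{\bar\gamma})}$.

*Proof.* For $d\ge5$, every degree at least $2\beta$ is $1$-far. Let $\tau\ge4\beta$. By Part 1 of Lemma 4.2, a head of degree $\gamma$ is also a head of degree $\gamma/\lceil\gamma/\tau\rceil\in[2\beta,\tau]$ and dimension at most $r^{\lceil\bar\gamma/\tau\rceil}$. Theorem 6.1 then forces
$$(2H)^\tau>n^c\quad\text{or}\quad r^{\lceil\bar\gamma/\tau\rceil}>n^{cd}.$$
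Take $\tau=4\beta$ for Part 1 and $\tau=4\beta\sqrt{\bar\gamma}$ for Part 2. ∎

For $\bar\gamma=O(\log n)$, this gives $Hr\ge n^{\Omega(1)}$ when $d\ge\log n$, and $Hr\ge\exp(\Omega(\sqrt{\log n}))$ already when $d=5$.

### 6.2 Hiding the Signal from Every Head

**Lemma 6.4.** Assume the conditions of Theorem 6.1, with $c$ small enough and $n_0$ large enough. Put $\theta=\delta^{\Delta/4}=n^{-\Delta/(12\beta)}$. There are an input $X^*$ with query $x$, a quiet token $z_*$, and signal tokens $z^0,z^1$ with values $0,1$, such that:

- $X^*$ consists of at most $n^{1/3}$ loud tokens together with quiet tokens, of which at least $n/2$ equal $z_*$;
- for every head $h$, with denominator $Z_h$ on $X^*$, we have $NK_h(x,z)\le\theta Z_h$ for $z\in\{z_*,z^0,z^1\}$.

*Proof.* **Step 1: parameters.** Let $B=\lceil\beta/2\rceil$, $\kappa=\Delta/(30\beta(\beta+1))$ and $k=\lfloor n^\kappa\rfloor$. For large $n$, we have $\delta\le1/2$ and $k\ge10$. For head $h$, of degree $\gamma_h$, let
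$$m_h=\lfloor\beta/\gamma_h\rfloor,\qquad\mu_h=\min\{2m_h+2,a\}.$$
Since $\gamma_h\ge2$ is $\Delta$-far, we have $m_h\le\min\{B,a/2\}$, $m_h\gamma_h\le\beta-\Delta$ and $\mu_h\gamma_h/2\ge\beta+\Delta$. Also $k^{5(\beta+1)}\le\delta^{-\Delta/2}$, and in particular $k^5\delta\le1$. Therefore
$$\delta^{-m_h\gamma_h}\le n^{1/3}\delta^{\Delta/2},\qquad(k^5\delta)^{\mu_h\gamma_h/2}\le(k^5\delta)^{\beta+\Delta}\le n^{-1/3}\delta^{\Delta/2}.\tag{1}$$

**Step 2: the query.** Let $E$ be the span of all bounded functions of the form $y\mapsto\langle u,\psi_h(y,b)\rangle^2$, over all vectors $u$, heads $h$ and bits $b$. For $c\le\kappa/36$ and large $n$,
$$\dim E\le2Hr^2\le n^{3cd}\le(n^{\kappa/2})^{d/6}\le(k/d)^a,$$
where the last step uses $d\le n^c$ and $a\ge d/6$. Let $x$ and $C$ be given by Lemma 5.3. From now on we omit $x$ from $K_h$.

**Step 3: the tokens.** Fix $b$, and put $f_h(y)=\langle\varphi_h(x),\psi_h(y,b)\rangle^2$. We claim that there are a point $y^b$ with $\langle x,y^b\rangle=\delta$, and points $y'_h,y''_h$ with $|\langle x,y'_h\rangle|\le\delta^2$, such that for every $h$,
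$$f_h(y^b)\le HM_h,\qquad M_h:=2C\big(\delta^{-2m_h}f_h(y'_h)+(k^5\delta)^{\mu_h}f_h(y''_h)\big).\tag{2}$$

If $f_h$ is bounded and not identically zero, it belongs to $E$. Choose $y'_h$ and $y''_h$ to attain at least half of the two suprema in Lemma 5.3. Then $M_h>0$ and $T_\delta f_h(x)\le M_h$. The sum of $f_h/M_h$ over these heads has average at most $H$ on $\{y:\langle x,y\rangle=\delta\}$. Choose $y^b$ in this set where the sum is at most $H$.

If $f_h$ is identically zero, any choice satisfies (2). If $f_h$ is unbounded, take $y'_h\perp x$ and choose $y''_h$ with $f_h(y''_h)$ large enough. This proves the claim.

Put $z^b=(y^b,b)$, $z'_{h,b}=(y'_h,b)$ and $z''_{h,b}=(y''_h,b)$. Raise (2) to the power $\gamma_h/2$. Using $(u+v)^p\le2^p(u^p+v^p)$ and (1), we get
$$K_h(z^b)\le(4CH)^{\bar\gamma/2}\,\delta^{\Delta/2}\big(n^{1/3}K_h(z'_{h,b})+n^{-1/3}K_h(z''_{h,b})\big).\tag{3}$$

**Step 4: the input.** For each of the $2H$ pairs $(h,b)$, put into $X^*$

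- $\lfloor n/(8H)\rfloor$ copies of $z'_{h,b}$, as quiet tokens;
- $\lfloor n^{1/3}/(2H)\rfloor$ copies of $z''_{h,b}$, as loud tokens.

At least $n/2$ positions remain. Fill them with $z_*=(y_*,0)$, where $y_*\perp x$.

Since $2H\le n^c$, both floors are at least half of their arguments. All weights are nonnegative, so
$$Z_h\ge\max\Big\{\frac n{16H}K_h(z'_{h,b}),\ \frac{n^{1/3}}{4H}K_h(z''_{h,b}),\ \frac n2K_h(z_*)\Big\}.$$
Together with (3) and $N\le21n^{2/3}$, this gives
$$NK_h(z^b)\le420H(4CH)^{\bar\gamma/2}\,\theta^2Z_h,\qquad NK_h(z_*)\le42n^{-1/3}Z_h .$$

Let $C'=\log_2(4C)$. Then $4CH\le(2H)^{C'}$, so $H(4CH)^{\bar\gamma/2}\le n^{c(1+C'/2)}$. Choose $c$ with $c(1+C'/2)\le\Delta/(24\beta)$. Both bounds are then at most $\theta Z_h$ for large $n$. ∎

### 6.3 Proof of Theorem 6.1

Take the objects of Lemma 6.4, and let $J=20H^2$. We have $H\le n^{c/2}$ and $c\le\Delta/(24\beta)$. So for large $n$,
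$$JN\le n/2,\qquad JH\theta\le1/10,\qquad4\theta\le n^{-c}.$$

For an integer $0\le i\le J$, let $X_b(i)$ be $X^*$ with $iN$ copies of $z_*$ replaced by $z^b$. Then $X_b(i)\in\mathcal D_b$ for $i\ge1$, and $X_0(0)=X_1(0)=X^*$.

A head with $Z_h=0$ has zero denominator on all these inputs, by Lemma 6.4. We discard such heads.

**Proof of Part 1.** Passing from $X^*$ to $X_b(1)$ removes weight at most $\theta Z_h$ from head $h$ and adds weight at most $\theta Z_h$. Its attention distribution therefore moves by at most $2\theta$ in total variation. So its distributions on $X_0(1)$ and $X_1(1)$ differ by at most $4\theta\le n^{-c}$.

**Proof of Part 2.** Suppose that $F$ classifies the datasets, and fix $b$. On $X_b(i)$, the numerator of head $h$ is affine in $i$. Its denominator is $Z_h(1+i\epsilon_h)$, where
$$\epsilon_h=N\big(K_h(z^b)-K_h(z_*)\big)/Z_h\in[-\theta,\theta].$$
Hence there is a polynomial $p$ of degree at most $H$ with
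$$p(i)=\big(F(X_b(i))-b\big)\prod_h(1+i\epsilon_h)\qquad\text{for }i=0,1,\dots,J.$$

For $i\in[J]$, we have $|p(i)|\le e^{JH\theta}/3\le e^{0.1}/3$. Let $P=\max_{[0,J]}|p|$. Every point of $[0,J]$ is within distance $1$ of $[J]$, so Fact 3.1 gives
$$P\le\frac{e^{0.1}}3+\frac{2H^2}JP=\frac{e^{0.1}}3+\frac P{10}.$$
It follows that $|F(X^*)-b|=|p(0)|\le P<1/2$. This cannot hold for both $b=0$ and $b=1$. ∎

**Remark 6.5.** The proof uses only that the functions $K_h(x,\cdot)^{2/\gamma_h}$ are nonnegative and lie in a space of Borel functions of dimension at most $r^2$ that does not depend on $x$. Taking $\gamma_h=2$, it applies to heads with any nonnegative kernel $\langle\varphi(x),\psi(z)\rangle$ of feature rank $r$. So if $\beta$ is not an even integer and $2\beta+2<d\le n^c$, nonnegative kernel attention also needs $n^{\Omega(1)}$ heads or feature rank $n^{\Omega(d)}$ to approximate $\mathsf{Att}_\beta$ within $1/5$.
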